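\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\usepackage{thm-restate}

\newcommand{\SNM}[2]{#1\textsc{-SNM-}#2}
\newcommand{\MS}{\textsc{MultiScale}}
\newcommand{\TC}{\mathcal{C}}

\title{On Approximately Strategy-Proof Tournament Rules that Select from the Top Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tournament rule picks a winner, possibly at random, from the results of a round-robin on $n$ teams. It is $\SNM{k}{\alpha}$ if no group of at most $k$ teams can raise its joint winning probability by more than $\alpha$ by fixing its internal matches. There is a known Condorcet-consistent rule that is $\SNM{k}{2/3}$ for every $k$, but it can crown a team that lost all of its matches. We ask what is possible when the winner must come from the top cycle, and we prove three results. First, no constant $\alpha<1$ then works for all $k$ and $n$. More generally, for $n\ge k$, a rule that always selects from the top cycle with probability at least $\beta$ has $\alpha\ge\beta-O(\log\log k/\sqrt{\log k})$. Second, for all $k$ and $n$ we give an efficient top-cycle consistent rule with $\alpha\le 1-\Omega(1/\sqrt{\log k})$. Hence, with monotonicity not required, the optimal manipulability of top-cycle consistent rules in the worst case over $n$ is $1-(\log k)^{-1/2+o(1)}$. Third, for $n\ge k$, manipulability tends to $1$ with $k$ even if we only require that the winner survive the repeated deletion of winless teams.
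\end{abstract}

\section{Introduction}
\label{sec:intro}

Every two of $n$ teams have played one match, and a champion must now be named. The results form a tournament $T$, and a tournament rule $r$ assigns to $T$ a distribution $r(T)$ over the teams. The organizer wants a champion who deserves the title, and wants teams to have little reason to collude. We consider the following requirements.

\begin{enumerate}
\item\label{p:cc} An undefeated team wins with probability $1$. Such rules are \emph{Condorcet-consistent} (CC).
\item\label{p:tc} If every team of a non-empty set $A$ beats every team outside $A$, the winner comes from $A$. The smallest such set is the \emph{top cycle}, and such rules are \emph{top-cycle consistent}.
\item\label{p:df} If winless teams are deleted one after another, none of the deleted teams wins. We call such rules \emph{dummy-free}.
\item\label{p:snm} A group of at most $k$ teams gains at most $\alpha$ in joint winning probability by fixing the matches inside the group. Such rules are $\SNM{k}{\alpha}$.
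\end{enumerate}

Property~\ref{p:tc} implies Properties~\ref{p:cc} and~\ref{p:df}, and it is a mild demand. It holds for single-elimination brackets, for the rule that picks a team with the most wins, and for every rule that picks an uncovered team. Against pairs it costs nothing: the Random Single-Elimination Bracket is $\SNM{2}{1/3}$, which is optimal among all CC rules~\cite{SSW}.

The rules designed for larger collusions behave differently. Schvartzman, Weinberg, Zlatin and Zuo~\cite{SWZZ} gave a CC rule that is $\SNM{k}{2/3}$ for all $k$. Mik\v{s}an\'{i}k, Schvartzman and Soukup~\cite{MSS} gave the $\SNM{3}{1/2}$ rule \textsc{SignificantOnly}, and showed that a $d$-ary bracket has manipulability below $1$ for $k\le d$. Each of these rules (the bracket when $d\ge4$) can crown a team that won no match. On the other hand, the reduction of~\cite{MSS}, which turns a rule for few teams into a rule for any larger number of teams, takes a top-cycle consistent rule as its input. This leads to the question of how well top-cycle consistent rules can resist large collusions. The only lower bounds we know of are inherited from Condorcet-consistency: $\alpha\ge\frac{k-1}{2k-1}$~\cite{SSW}, and $\alpha>1/2$ for $k=939$~\cite{SWZZ}.

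Our first contribution shows that no constant guarantee is possible. Logarithms written $\log$ are in base $2$.

\begin{restatable}{theorem}{thmlower}
\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all $n\ge k\ge4$ and $\beta\in[0,1]$. If a $\SNM{k}{\alpha}$ rule for $n$ teams selects from the top cycle with probability at least $\beta$ in every tournament, then
\[
\alpha\ \ge\ \beta-C\,\frac{\log\log k}{\sqrt{\log k}}.
\]
\end{restatable}

One way to cap every collusion's gain at $\beta$ is to ignore the results with probability $1-\beta$ and hold a lottery among all teams. By Theorem~\ref{thm:lower}, no method achieves the same cap with a better top-cycle guarantee.

\begin{corollary}
\label{cor:trade}
Let $\beta\in[0,1]$. Consider families of rules, one for each $n$, that select from the top cycle with probability at least $\beta$ in every tournament. The least $\alpha$ for which such a family is $\SNM{k}{\alpha}$ for all $k$ is exactly $\beta$. For $\beta\ge2/3$, this remains true if the rules must also be CC.
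\end{corollary}

Our second contribution shows that the very slow convergence in Theorem~\ref{thm:lower} is the true behavior when $\beta=1$. We design a rule, \MS, that solves a short sequence of zero-sum games, and we combine it with the reduction of~\cite{MSS}.

\begin{restatable}{theorem}{thmupper}
\label{thm:upper}
There is an absolute constant $c>0$ such that, for all $k\ge2$ and all $n$, there is a top-cycle consistent and $\SNM{k}{\alpha}$ rule for $n$ teams with
\[
\alpha\ \le\ 1-\frac{c}{\sqrt{\log k}}.
\]
Its winner can be sampled in expected polynomial time.
\end{restatable}

Let $\alpha^{\mathrm{TC}}_k$ be the infimum of all $\alpha$ such that top-cycle consistent $\SNM{k}{\alpha}$ rules exist for every $n$. For $k\ge4$, the two theorems give
\[
\frac{c}{\sqrt{\log k}}\ \le\ 1-\alpha_k^{\mathrm{TC}}\ \le\ C\,\frac{\log\log k}{\sqrt{\log k}}.
\]
We do not claim that the rule of Theorem~\ref{thm:upper} is monotone, that is, that a single team never gains by throwing a match. Our impossibility results apply to monotone and non-monotone rules alike. The constants are not optimized, and the results say nothing new about small $k$.

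Our last contribution concerns padding a tournament with dummy teams, a common device in this literature. It is natural to ask that adding a team that loses every match should leave the winning probabilities unchanged. Any family of rules with this invariance is dummy-free. That alone rules out a constant guarantee, even without Condorcet-consistency.

\begin{restatable}{theorem}{thmdummy}
\label{thm:dummy}
There is an absolute constant $C$ such that, for all $n\ge k\ge4$, every dummy-free $\SNM{k}{\alpha}$ rule for $n$ teams has
\[
\alpha\ \ge\ 1-C\,\frac{(\log\log k)^{2/3}}{(\log k)^{1/3}}.
\]
\end{restatable}

\subsection{Related Work}

Altman and Kleinberg~\cite{AK} showed that no CC rule is $\SNM{2}{0}$, and Schneider, Schvartzman and Weinberg~\cite{SSW} introduced the approximate notion. Fairness beyond Condorcet-consistency was studied for $k=2$ in~\cite{SWZZ}, whose Randomized King-of-the-Hill rule always picks an uncovered team and is $\SNM{2}{1/3}$. Dinev and Weinberg~\cite{DW} proved that Randomized Death Match, which is top-cycle consistent, is $\SNM{3}{31/60}$. Recent work~\cite{PSX,DLW} studies stronger notions of non-manipulability, mainly for pairs.

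We borrow several ideas. The upper bound in Corollary~\ref{cor:trade} is the mixing argument of~\cite{SWZZ}, which uses the equilibrium of the tournament game~\cite{FR,LLL}. The games in \MS{} are variants of that game. Restricting one player to well-spread distributions is familiar from the hard-core lemma~\cite{Imp}, and deriving stability from a convex penalty is standard in learning theory~\cite{BE}. Lemma~\ref{lem:veto} is a hat guessing statement in the spirit of~\cite{BHKL,ABST}. As in those papers, many players narrow down the color of another player to a short list. We do this with a disperser, obtained by the usual probabilistic argument (see~\cite{RT}).

\section{Notation}
\label{sec:notation}

A tournament $T$ on a set of teams specifies, for every two distinct teams, which one beats the other. A rule $r$ for $n$ teams maps each tournament on a fixed set of $n$ teams to a probability vector $r(T)$. We write $r_S(T)=\sum_{u\in S}r_u(T)$. For other vectors we write $y(S)=\sum_{u\in S}y_u$. The complement of $S$ is $\overline S$, and $(a)_+=\max\{a,0\}$.

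\begin{definition}
Tournaments $T,T'$ are \emph{$S$-adjacent} if they agree on every match that involves a team outside $S$. A rule is $\SNM{k}{\alpha}$ if $r_S(T')-r_S(T)\le\alpha$ whenever $|S|\le k$ and $T,T'$ are $S$-adjacent.
\end{definition}

\begin{definition}
A non-empty set $A$ is \emph{dominant} in $T$ if each team in $A$ beats each team outside $A$. Dominant sets are nested, and the smallest is the \emph{top cycle} $\TC(T)$. A rule is \emph{top-cycle consistent} if $r_{\TC(T)}(T)=1$ for all $T$, and \emph{Condorcet-consistent} if this holds whenever $|\TC(T)|=1$.
\end{definition}

\begin{definition}
Starting from $T$, as long as at least two teams remain and one of them loses to all the others that remain, delete that team. The deleted teams are the \emph{dummies} of $T$. A rule is \emph{dummy-free} if it gives every dummy probability $0$.
\end{definition}

In particular, if $A$ is dominant and $T$ is transitive on $\overline A$, then every team of $\overline A$ is a dummy.

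For a permutation $\pi$ of the teams, let $\pi(T)$ be the tournament in which $\pi(u)$ beats $\pi(v)$ exactly when $u$ beats $v$ in $T$. A rule is \emph{symmetric} if $r_{\pi(u)}(\pi(T))=r_u(T)$ always holds. Replacing $r_u(T)$ by the average of $r_{\pi(u)}(\pi(T))$ over all $\pi$ makes any rule symmetric. The hypotheses of Theorems~\ref{thm:lower} and~\ref{thm:dummy} are preserved by relabeling and by averaging, so it suffices to prove those theorems for symmetric rules.

\section{A Lower Bound for Rules that Select from the Top Cycle}
\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:trade}.

\thmlower*

The main idea is to arrange the teams in layers, so that each team beats all teams far below it. Some band of consecutive layers has little winning probability. The collusion takes over this band and uses it to cut the lower layers out of the top cycle. The honest teams above the band cannot be removed in this way. Instead, a low-probability set of colluders above the band fixes its matches so as to create $m-1$ decoy copies of those honest teams. The rule must give one of the $m$ copies probability at most $1/m$, and the collusion can arrange for that copy to be the honest one.

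The difficulty is that decoys are themselves teams, which need decoys of their own in lower layers, and these must still lose to all teams far above them. We resolve this with a lemma about strings. Fix an integer $m\ge10$ and set
\[
Q=m^4,\qquad R=\lceil 4m\ln m\rceil,\qquad \ell=2R+1 .
\]
Elements of $[Q]$ are \emph{colors}. Suppose each finite string of colors \emph{vetoes} some colors and \emph{accepts} the others. We say that a string $u$ accepts a sequence $\sigma_1\dots\sigma_\ell$ if $u\sigma_1\dots\sigma_{t-1}$ accepts $\sigma_t$ for every $t\in[\ell]$.

\begin{lemma}
\label{lem:veto}
The vetoes can be chosen so that:
\begin{enumerate}[(a)]
\item every string vetoes at most $4Q/m$ colors;
\item every non-empty string vetoes its last color;
\item if some string accepts $\sigma_1\dots\sigma_\ell$, then no string accepts $\sigma_\ell\dots\sigma_1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:veto}. We fix such vetoes from now on.

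\subsection{The Layered Tournament}

A \emph{letter} is a triple $(\sigma,i,j)$, where $\sigma$ is a color and $i,j\in[m]$ are distinct. A \emph{word} is a finite, possibly empty, sequence of letters, and $|w|$ is the length of $w$. A word accepts whatever its string of colors accepts. We write $w(\sigma,i,j)$ for $w$ followed by the letter $(\sigma,i,j)$. This word will be the position that team $w$ of copy $j$ occupies from the point of view of copy $i$. There are fewer than $m^6$ letters, so at most $m^{6t}$ words have length less than $t$.

\begin{definition}
\label{def:U}
The tournament $U$ has all words as its teams. Matches between words of equal length are decided by a fixed linear order. Suppose $|x|>|v|$, and write $x=w(\sigma,i,j)$. Then $x$ beats $v$ if both $v$ and $w$ accept $\sigma$ and one of the following holds:
\begin{enumerate}[(i)]
\item $|w|=|v|$ and $j<i$;
\item $|w|>|v|$ and $w$ beats $v(\sigma,j,i)$.
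\end{enumerate}
Otherwise $v$ beats $x$.
\end{definition}

This is a recursion on the difference of lengths. The match consulted in (ii) has length difference $|x|-|v|-2\ge0$. Its two teams are distinct, because a word that accepts $\sigma$ does not end in the color $\sigma$, by Lemma~\ref{lem:veto}(b).

\begin{lemma}
\label{lem:swap}
Let $v,w$ be words, possibly equal, that accept $\sigma$, and let $i\ne j$. In $U$, the word $w(\sigma,i,j)$ beats $v$ if and only if $w$ beats $v(\sigma,j,i)$.
\end{lemma}

\begin{proof}
Both matches are between distinct words, by Lemma~\ref{lem:veto}(b). If $|w|>|v|$, the claim is part (ii) of the definition. If $|w|<|v|$, part (ii) says that $v(\sigma,j,i)$ beats $w$ if and only if $v$ beats $w(\sigma,i,j)$, and we negate both sides. If $|w|=|v|$, part (i) shows that both statements are equivalent to $j<i$.
\end{proof}

\begin{lemma}
\label{lem:range}
If $|x|\ge|v|+2\ell$, then $v$ beats $x$ in $U$.
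\end{lemma}

\begin{proof}
Suppose $x$ beats $v$. Put $x_0=x$ and $v_0=v$. For $t\in[\ell]$, define $x_t$ and $v_t$ by
\[
x_{t-1}=x_t(\sigma_t,i_t,j_t),\qquad v_t=v_{t-1}(\sigma_t,j_t,i_t).
\]
For each such $t$ we have $|x_{t-1}|-|v_{t-1}|\ge2$. So if $x_{t-1}$ beats $v_{t-1}$, Definition~\ref{def:U} shows that $x_t$ and $v_{t-1}$ accept $\sigma_t$ and that $x_t$ beats $v_t$. By induction this holds for all $t\in[\ell]$. Thus $v$ accepts $\sigma_1\dots\sigma_\ell$ and $x_\ell$ accepts $\sigma_\ell\dots\sigma_1$, contradicting Lemma~\ref{lem:veto}(c).
\end{proof}

The next lemma produces the copies. We will use it again in Section~\ref{sec:dummy}.

\begin{lemma}
\label{lem:copies}
Let $N$ be a finite set of words, and let $O_1,\dots,O_m\subseteq N$ consist of words that accept a color $\sigma$. Let $G_1,\dots,G_m$ be tournaments on a common set of teams containing $N$. Suppose that for all $i\ne j$ and $w\in O_j$, the word $w(\sigma,i,j)$ lies in $N$, and $G_i$ agrees with $U$ on the matches between this word and $O_i$.

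Then there are permutations $\pi_1,\dots,\pi_m$, fixing every team outside $N$, such that the sets $P_i=\pi_i(O_i)$ are pairwise disjoint and, for $i\ne j$, the tournaments $\pi_i(G_i)$ and $\pi_j(G_j)$ agree on all matches between $P_i$ and $P_j$.
\end{lemma}

\begin{proof}
Let $P=\{(j,w):j\in[m],\,w\in O_j\}$. Define $\psi_i:P\to N$ by $\psi_i(i,w)=w$ and $\psi_i(j,w)=w(\sigma,i,j)$ for $j\ne i$. No word of $O_i$ ends in the color $\sigma$, so $\psi_i$ is injective. Hence there is a permutation $\pi_i$ of $N$ with $\pi_i\circ\psi_i=\psi_1$, and we extend it by the identity. The sets $P_i=\psi_1(\{i\}\times O_i)$ are pairwise disjoint.

Let $a=\psi_1(i,v)\in P_i$ and $b=\psi_1(j,w)\in P_j$, where $i\ne j$. Then $b$ beats $a$ in $\pi_i(G_i)$ exactly when $w(\sigma,i,j)$ beats $v$ in $G_i$. Likewise, $b$ beats $a$ in $\pi_j(G_j)$ exactly when $w$ beats $v(\sigma,j,i)$ in $G_j$. Both matches are decided as in $U$, so Lemma~\ref{lem:swap} completes the proof.
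\end{proof}

\subsection{The Collusion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r$ be symmetric. We first show that $\alpha\ge\beta-6/m$ whenever $k\ge m^{24\ell m}$.

Let $T$ be the restriction of $U$ to the words of length less than $4\ell m$, together with enough extra teams to make $n$ in total. The extra teams lose to every word. There are at most $k$ words in $T$. Split the lengths into $m$ intervals of size $4\ell$, and choose an interval $[h,h+4\ell)$ whose words have total probability at most $1/m$ under $r(T)$. By Lemma~\ref{lem:veto}(a) and averaging, there is a color $\sigma$ such that the words vetoing $\sigma$ have total probability at most $4/m$. Define
\begin{align*}
O&=\{w:|w|<h,\ w\text{ accepts }\sigma\}, & N&=\{w:|w|\le h\},\\
A&=\{w:|w|<h+2\ell\}, & D&=\{w:|w|<h+4\ell\}.
\end{align*}
Then $O\subseteq N\subseteq A\subseteq D$ and
\begin{equation}
\label{eq:before}
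r_{D\setminus O}(T)\le 5/m .
\end{equation}
By Lemma~\ref{lem:range}, in $T$ every team of $N$ beats every team outside $A$, and every team of $A$ beats every team outside $D$.

Apply Lemma~\ref{lem:copies} with $O_i=O$ and $G_i=T$ for all $i$, and let $T_i=\pi_i(T)$. The permutation $\pi_i$ only moves teams of $N$, all of which beat every team outside $A$. Therefore $T_i$ agrees with $T$ on every match involving a team outside $A$.

Define a tournament $T^*$ as follows.
\begin{itemize}
\item A match involving a team of $P_i$ is decided as in $T_i$. This is unambiguous by Lemma~\ref{lem:copies}.
\item Every other match between $A$ and $\overline A$ is won by the team in $A$.
\item All remaining matches are decided as in $T$.
\end{itemize}
The teams of $P_i\subseteq N$ beat all of $\overline A$ in $T_i$. So $A$ is dominant in $T^*$, which gives $r_A(T^*)\ge\beta$.

Since the sets $P_i$ are disjoint, some $i$ has $r_{P_i}(T^*)\le1/m$. Let $S=D\setminus P_i$, so that $|S|\le k$. We check that $T_i$ and $T^*$ are $S$-adjacent. They agree on matches involving $P_i$ by construction. A team outside $D$ loses to all of $A$ in both tournaments, and its other matches are decided as in $T$ in both.

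Finally, $S=\pi_i(D\setminus O)$. By symmetry and \eqref{eq:before}, $r_S(T_i)\le5/m$. On the other hand, $r_S(T^*)\ge r_A(T^*)-r_{P_i}(T^*)\ge\beta-1/m$. Hence $\alpha\ge\beta-6/m$.

It remains to choose $m$. We have $\log(m^{24\ell m})=O(m^2\log^2m)$. For a small enough absolute constant $c_0>0$, we may therefore take
\[
m=\big\lfloor c_0\sqrt{\log k}/\log\log k\big\rfloor
\]
whenever this is at least $10$. If it is less than $10$, the claimed bound follows from $\alpha\ge0$ once $C\ge10/c_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trade}]
The lower bound follows from Theorem~\ref{thm:lower} as $k\to\infty$. For the upper bound we follow~\cite{SWZZ}. The minimax theorem, applied to the symmetric game on $\TC(T)$, gives a distribution $p=p^T$ supported on $\TC(T)$ such that
\[
p(\{u:u\text{ beats }v\})+p_v/2\ \ge\ 1/2\qquad\text{for every team }v .
\]
The rule that samples from $p^T$ with probability $\beta$, and uniformly from all teams otherwise, is $\SNM{k}{\beta}$ for all $k$.

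Now let $\beta\ge2/3$, and modify the rule to select the undefeated team whenever there is one. Let $T,T'$ be $S$-adjacent. If neither has an undefeated team, $S$ gains at most $\beta$. A team outside $S$ is undefeated in both or in neither, and in the first case $S$ gains nothing. If a team of $S$ is undefeated in $T$, then $S$ cannot gain. In the remaining case $T$ has no undefeated team and some $v\in S$ is undefeated in $T'$. Then $S$ contains every team that beats $v$ in $T$. So $r_S(T)\ge\beta/2$, and the gain is at most $1-\beta/2\le\beta$.
\end{proof}

\section{Analysis for the \MS{} Rule}
\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. We first construct a rule whose guarantee depends on $n$ and holds for collusions of every size.

At each of several scales, one player picks a well-spread distribution $x$ over the teams. A second player picks a vector $y$ to beat it, and pays a penalty for concentrating its mass. If the optimal $y$ is concentrated despite the penalty, then a collusion with little mass cannot move it much. If it is not concentrated, then the top cycle extends beyond this scale, and a collusion needs a constant share of $y$ to change that. The rule puts probability on both kinds of vectors.

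Fix $n\ge2$, and let $L=\lceil\sqrt{\log n}\,\rceil$ and $K=L+5$. Let $M_T$ be the matrix whose $(u,v)$ entry is $1$ if $u$ beats $v$ in $T$, is $1/2$ if $u=v$, and is $0$ otherwise. Every probability vector $x$ satisfies $x^\top M_Tx=1/2$. For an integer $j\ge0$, which we call a \emph{scale}, define
\begin{align*}
X_j&=\Big\{x\ge0:\ \sum_ux_u=1,\ \ x_u\le2^{-jL}\text{ for all }u\Big\},\\
Y&=\Big\{y\ge0:\ \sum_uy_u\le1\Big\},\\
\Phi_j(y)&=\sum_u\sum_{t=1}^{jL+K}(y_u-2^{-t})_+,\\
F_{T,j}(x,y)&=y^\top M_Tx-\frac{\Phi_j(y)}{8K}.
\end{align*}
Scale $j$ is \emph{active} in $T$ if $2^{jL}\le|\TC(T)|$. The active scales are $0,1,\dots,z(T)$ for some $z(T)\le L$.

For an active scale $j$, consider the game in which $x\in X_j$ minimizes $F_{T,j}$, $y\in Y$ maximizes it, and both vectors must be supported on $\TC(T)$. The strategy sets are non-empty, compact and convex. The payoff is continuous, affine in $x$ and concave in $y$. So the game has a saddle point, and we fix one, $(x^j,y^j)$. It can be found by linear programming, since $\Phi_j$ is a sum of polynomially many maxima of two affine functions.

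A team $u$ is \emph{heavy} at scale $j$ if
\[
y^j_u\ \ge\ 2^{1-jL-K}=\tfrac1{16}\,2^{-(j+1)L}.
\]
Let $H_j$ be the set of heavy teams. The scale is \emph{concentrated} if $y^j(H_j)\ge1/4$.

\begin{lemma}
\label{lem:saddle}
Let $j$ be active in $T$, and write $F=F_{T,j}$.
\begin{enumerate}[(a)]
\item $F(x^j,y)\le F(x^j,y^j)\le F(x,y^j)$ for all $x\in X_j$ and $y\in Y$, whatever their supports.
\item $(y^j)^\top M_Tx\ge3/8$ for all $x\in X_j$. In particular, $y^j$ has total mass at least $3/8$.
\item If $j=z(T)$, then $j$ is concentrated.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Teams outside $\TC(T)$ lose to the whole support of $x^j$. So setting $y$ to zero outside $\TC(T)$ leaves $y^\top M_Tx^j$ unchanged and does not increase $\Phi_j(y)$. This gives the first inequality.

For the second, every entry of $(y^j)^\top M_T$ is at most the total mass of $y^j$, with equality outside $\TC(T)$. Since $j$ is active, we can move all the mass that $x$ has outside $\TC(T)$ into $\TC(T)$ while staying in $X_j$. This does not increase $F(x,y^j)$.

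(b) The entries of $x^j$ are at most $2^{-jL}$, so only $K$ values of $t$ contribute to $\Phi_j(x^j)$. Thus $\Phi_j(x^j)\le K$. By (a),
\[
(y^j)^\top M_Tx\ \ge\ F(x,y^j)\ \ge\ F(x^j,x^j)\ \ge\ \tfrac12-\tfrac18 .
\]

(c) Here $|\TC(T)|<2^{(j+1)L}$, so the teams that are not heavy carry at most $1/16$ of the mass of $y^j$. By (b), $y^j(H_j)\ge5/16$.
\end{proof}

\begin{definition}[\MS{} Rule]
Given $T$, let $j^*$ be the smallest concentrated scale. Let $\hat y^j$ be $y^j$ rescaled to total mass $1$. The \MS{} rule is
\[
r(T)=\frac13\,x^{j^*}+\frac13\,\hat y^{j^*}+\frac1{3(z(T)+1)}\sum_{j=0}^{z(T)}\hat y^j .
\]
\end{definition}

The rule is well defined by Lemma~\ref{lem:saddle}, and it is top-cycle consistent by construction. Note that $\hat y^j\ge y^j$ entrywise. The next two lemmas treat the two kinds of scales. In both, $x^j$, $y^j$ and $H_j$ refer to the tournament $T$.

\begin{lemma}
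\label{lem:cut}
Let $T,T'$ be $S$-adjacent. If $j=z(T')$ is active but not concentrated in $T$, then $y^j(S)\ge1/16$.
\end{lemma}

\begin{proof}
Let $x$ be the uniform distribution on $\TC(T')$, which lies in $X_j$. A team outside $S\cup\TC(T')$ loses to all of $\TC(T')$ in $T'$, and hence also in $T$. By Lemma~\ref{lem:saddle}(b),
\[
\tfrac38\ \le\ (y^j)^\top M_Tx\ \le\ y^j(S)+y^j(\TC(T')).
\]
Heavy teams contribute less than $1/4$ to the last term. The other teams contribute at most $1/16$, because $|\TC(T')|<2^{(j+1)L}$.
\end{proof}

\begin{lemma}
\label{lem:stable}
Let $T,T'$ be $S$-adjacent, and let $j$ be active in both. Let $(x,y)=(x^j,y^j)$, and let $(x',y')$ be the saddle point chosen for $T'$ at scale $j$. Then
\[
\tfrac14\,y(H_j)\ \le\ \big(8K+\tfrac14\big)\big(x(S)+y(S)\big)+y'(\overline S).
\]
\end{lemma}

\begin{proof}
Write $F=F_{T,j}$ and $F'=F_{T',j}$. The matrices $M_T$ and $M_{T'}$ differ only on $S\times S$, and by at most $1$ in each entry. So $|F(p,q)-F'(p,q)|\le p(S)q(S)$ for all $p\in X_j$ and $q\in Y$. Using Lemma~\ref{lem:saddle}(a) for $T'$ and then for $T$,
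\begin{align*}
F(x,y')&\ge F'(x,y')-x(S)\ \ge\ F'(x',y)-x(S)\\
&\ge F(x',y)-x(S)-y(S)\ \ge\ F(x,y)-x(S)-y(S).
\end{align*}
Let $\bar y=(y+y')/2$ and $\Gamma=\Phi_j(y)+\Phi_j(y')-2\Phi_j(\bar y)$. Since $y$ maximizes $F(x,\cdot)$ over $Y$,
\[
F(x,y)\ \ge\ F(x,\bar y)=\frac{F(x,y)+F(x,y')}2+\frac{\Gamma}{16K}.
\]
Together these give
\begin{equation}
\label{eq:gamma}
\Gamma\le8K\big(x(S)+y(S)\big).
\end{equation}

Now $\Gamma$ is a sum over pairs $(u,t)$, and each term is non-negative by convexity. For $u\in H_j$, let $2^{-t}$ be the largest power of two that is at most $y_u/2$. Then $1\le t\le jL+K$, and $y_u/4<2^{-t}\le\bar y_u$. The term of $(u,t)$ is therefore at least
\[
(y_u-2^{-t})-2(\bar y_u-2^{-t})=2^{-t}-y'_u\ \ge\ y_u/4-y'_u .
\]
Summing over $u\in H_j\setminus S$ gives $\Gamma\ge\frac14\big(y(H_j)-y(S)\big)-y'(\overline S)$. Combining this with \eqref{eq:gamma} proves the lemma.
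\end{proof}

\begin{lemma}
\label{lem:ms}
The \MS{} rule for $n$ teams is $\SNM{k}{(1-\frac1{400K})}$ for every $k$.
\end{lemma}

\begin{proof}
Let $T,T'$ be $S$-adjacent, and put $a=r_S(T)$ and $b=r_{\overline S}(T')$. The gain of $S$ is $1-(a+b)$, so we must show that $a+b\ge1/(400K)$. Let $j^*$ be the smallest concentrated scale of $T$.

\textbf{Case 1: $j^*$ is not active in $T'$.} Then $j=z(T')<j^*$ is active but not concentrated in $T$. By Lemma~\ref{lem:cut},
\[
a\ \ge\ \frac{y^j(S)}{3(L+1)}\ \ge\ \frac1{48K}.
\]

\textbf{Case 2: $j^*$ is active in $T'$.} Apply Lemma~\ref{lem:stable} at scale $j^*$. By the definition of the rule, $x(S)+y(S)\le3a$ and $y'(\overline S)\le3(L+1)b$. Since $j^*$ is concentrated in $T$,
\[
\tfrac1{16}\ \le\ \big(24K+\tfrac34\big)a+3(L+1)b\ \le\ 25K(a+b).\qedhere
\]
\end{proof}

To replace the dependence on $n$ by a dependence on $k$, we use the reduction of Mik\v{s}an\'{i}k, Schvartzman and Soukup.

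\begin{lemma}[{\cite[Theorem 3]{MSS}}]
\label{lem:mss}
Given a top-cycle consistent $\SNM{k}{\alpha}$ rule for $n_0$ teams and any $n>n_0$, there is a top-cycle consistent $\SNM{k}{\alpha'}$ rule for $n$ teams with
\[
1-\alpha'\ \ge\ (1-\alpha)\Big(1-\frac{(k-1)^2}{n_0}\Big).
\]
\end{lemma}

Their rule pads the tournament to at most $nn_0$ teams and splits it at random into $n_0$ equal groups. It draws one finalist uniformly from the top cycle of each group, and runs the given rule on the finalists.

\thmupper*

\begin{proof}
The case $n=1$ is trivial. Let $n_0=2k^2$. For $2\le n\le n_0$, use \MS. For $n>n_0$, apply Lemma~\ref{lem:mss} to \MS{} for $n_0$ teams. In both cases Lemma~\ref{lem:ms} gives
\[
1-\alpha\ \ge\ \frac1{800\big(\lceil\sqrt{\log(2k^2)}\,\rceil+5\big)}\ \ge\ \frac c{\sqrt{\log k}}.
\]
Sampling the winner only requires computing top cycles, solving linear programs of polynomial size, and drawing from explicit rational distributions.
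\end{proof}

\section{A Lower Bound for Dummy-Free Rules}
\label{sec:dummy}

The collusion of Section~\ref{sec:lower} pushes the lower layers out of the top cycle, but it does not turn them into dummies. For dummy-free rules we run the manipulation in the other direction. We start from $m$ truncations of $U$ at different depths, each padded with dummies, and show that all of them can be manipulated into the same tournament.

\thmdummy*

\begin{proof}
Let $r$ be symmetric and dummy-free, and use the notation of Section~\ref{sec:lower}. We show that $\alpha\ge1-6/m$ whenever $k\ge m^{12\ell m^2}$.

Let $N$ be the set of words of length less than $2\ell m^2$, so $|N|\le k$. Add extra teams to make $n$ in total. A \emph{depth} is one of the $m^2$ numbers $0,2\ell,\dots,2\ell(m^2-1)$. For a depth $h$, let $B_h$ be the set of words with length in $[h,h+2\ell)$. These sets are disjoint.

Define the tournament $T^h$ as follows. The words of length at most $h$ play each other as in $U$ and beat all other teams. The other teams are ordered transitively, with the extra teams last in a fixed order. All these other teams are dummies, so $r(T^h)$ is supported on words of length at most $h$.

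Choose a uniformly random color $\sigma$ and, independently, a uniformly random sequence of distinct depths $h_1,\dots,h_m$. Let
\[
O_i=\{w:|w|\le h_i,\ w\text{ accepts }\sigma\}\setminus\bigcup_{j\ne i}B_{h_j}.
\]
Conditioned on $h_i$, a fixed word of length at most $h_i$ is missing from $O_i$ with probability at most $\frac4m+\frac{m-1}{m^2-1}\le\frac5m$. So we can fix a choice for which
\begin{equation}
\label{eq:sum}
\sum_{i=1}^m r_{O_i}(T^{h_i})\ \ge\ m-5 .
\end{equation}

We check the hypothesis of Lemma~\ref{lem:copies} for $G_i=T^{h_i}$. Let $i\ne j$ and $w\in O_j$. Then $w(\sigma,i,j)\in N$, since its length is at most $h_j+1$. Let $v\in O_i$. Because $w\notin B_{h_i}$, there are two cases. If $|w|<h_i$, then $v$ and $w(\sigma,i,j)$ both have length at most $h_i$, so they play in $G_i$ as in $U$. If $|w|\ge h_i+2\ell$, then $v$ beats $w(\sigma,i,j)$ in $G_i$ by definition, and in $U$ by Lemma~\ref{lem:range}.

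Take $\pi_i$ and $P_i$ from Lemma~\ref{lem:copies}, and let $T_i=\pi_i(T^{h_i})$. Let $T^*$ agree with $T_i$ on the matches involving $P_i$, for every $i$, and with $T_1$ on all other matches. The tournaments $T_1,\dots,T_m,T^*$ agree on every match involving an extra team, and the extra teams are dummies in all of them. Hence $T_i$ and $T^*$ are $(N\setminus P_i)$-adjacent, and $r_N(T_i)=r_N(T^*)=1$. By symmetry,
\[
\alpha\ \ge\ r_{N\setminus P_i}(T^*)-r_{N\setminus P_i}(T_i)=r_{O_i}(T^{h_i})-r_{P_i}(T^*).
\]
Sum over $i$. By \eqref{eq:sum} and the disjointness of the sets $P_i$, we get $m\alpha\ge m-6$.

Finally, $\log(m^{12\ell m^2})=O(m^3\log^2m)$. So for a small absolute constant $c_0>0$ we may take $m=\lfloor c_0(\log k)^{1/3}/(\log\log k)^{2/3}\rfloor$. As before, if this is less than $10$, the claim is trivial for large enough $C$.
\end{proof}

\section{Conclusion and Future Directions}

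A family of rules that keeps the gain of every collusion bounded away from $1$ must sometimes crown a dummy. If it caps the gain at $\alpha$, its worst-case probability of selecting outside the top cycle is at least $1-\alpha$. The uniform lottery in the $\SNM{k}{2/3}$ rule of~\cite{SWZZ} therefore cannot be replaced by any choice within the top cycle. An organizer who insists on the top cycle can achieve manipulability $1-(\log k)^{-1/2+o(1)}$, and no better.

Several questions remain. Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor of order $\log\log k$ in $1-\alpha$. We do not know whether a monotone rule, or a rule that only picks uncovered teams, can match Theorem~\ref{thm:upper}. For dummy-free rules, our results place the exponent of $\log k$ between $-1/2$ and $-1/3$, and we have not determined it.

\appendix
\section{Missing Proofs from Section~\ref{sec:lower}}
\label{app:veto}

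Recall that $m\ge10$, $Q=m^4$, $R=\lceil4m\ln m\rceil$ and $\ell=2R+1$. We begin with the disperser.

\begin{lemma}
\label{lem:disperser}
There is a relation $E\subseteq[Q]\times[Q]$ such that:
\begin{enumerate}[(a)]
\item for every color $\rho$, at most $2m^3$ colors $\sigma$ satisfy $(\rho,\sigma)\in E$;
\item for every set $Z$ of $R$ colors, fewer than $m^3$ colors $\rho$ satisfy $(\rho,\sigma)\notin E$ for all $\sigma\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each pair in $E$ independently with probability $1/m$. By a Chernoff bound and a union bound, (a) fails with probability at most $m^4e^{-m^3/3}<1/2$. The probability that (b) fails is at most
\[
\binom QR\binom Q{m^3}\Big(1-\frac1m\Big)^{Rm^3}
\le\exp\big(4R\ln m+m^3(1+\ln m)-Rm^2\big).
\]
Since $4\ln m\le m^2/2$ and $R\ge4m\ln m$, the exponent is at most $m^3(1-\ln m)\le-m^3$. So both properties hold with positive probability.
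\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:veto}]
Fix $E$ as in Lemma~\ref{lem:disperser}. A string $u=u_1\dots u_t$ vetoes $\sigma$ if at least one of the following holds.
\begin{enumerate}[label=(V\arabic*)]
\item $\sigma$ is among the last $\min\{t,R\}$ entries of $u$.
\item $t\ge R$, the last $R$ entries of $u$ are distinct, and $(\sigma,\rho)\notin E$ for each such entry $\rho$.
\item $t\ge R+1$ and $(u_p,\sigma)\in E$, where $p$ is the largest multiple of $R+1$ with $p\le t$.
\end{enumerate}
These conditions veto at most $R\le m^3$, at most $m^3$, and at most $2m^3$ colors respectively. The total is at most $4m^3=4Q/m$, which proves (a). Part (b) follows from (V1).

For (c), suppose $u$ accepts $\sigma_1\dots\sigma_\ell$. Choose $s\in[R+1]$ such that $|u|+s$ is a multiple of $R+1$. Then $s+R\le\ell$. For $s<t\le s+R$, the entry consulted by (V3) in the string $u\sigma_1\dots\sigma_{t-1}$ is $\sigma_s$, and so $(\sigma_s,\sigma_t)\notin E$. By (V1), the colors $\sigma_{s+1},\dots,\sigma_{s+R}$ are distinct.

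For any string $u'$, these colors are the last $R$ entries of $u'\sigma_\ell\dots\sigma_{s+1}$. That string therefore vetoes $\sigma_s$ by (V2), so $u'$ does not accept $\sigma_\ell\dots\sigma_1$.
\end{proof}

\end{document}
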